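\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\p{\mathbf{p}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\cQ{\mathcal{Q}}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\title{Best possible rank conditions for semidefinite relaxations\\ of the truncated moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre proved that a feasible point of the degree-$n$ Moment-SOS relaxation comes, up to degree $2n-1$, from a measure on the feasible set $\K$ if its moment matrix has rank at most $n-v+1$, where $2v$ bounds the degrees of the constraints. Without constraints, Blekherman's bound is $3n-3$ for $n\ge3$. We study how far such bounds can be raised if the relaxation may be replaced by \emph{any} closed projected spectrahedron containing the true moments. For $d,n\ge2$ and every compact basic semialgebraic set $\K\subset\R^d$ with nonempty interior, the best attainable bound is either $n$ or $2n$. It is $2n$ for quadratic constraints, convex or not. It is $n$ if the boundary has a smooth saddle point on an irreducible hypersurface of degree at least three. For $\K=\R^d$, $d\ge2$ and $n\ge3$, it is $3n-1$. These thresholds concern the existence of representing measures. For compact $\K$, the obstructions also limit rank tests for exactness when equality constraints may be appended, and we show that some such proviso is necessary.
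\end{abstract}

\section{Introduction}

Let $f,g_1,\ldots,g_m$ be real polynomials in $d\ge2$ variables, with the $g_j$ nonconstant. They define the polynomial optimization problem
\begin{equation}\label{pop}
f^*=\inf\{f(\x):\x\in\K\},\qquad \K=\{\x\in\R^d: g_j(\x)\ge0,\ j=1,\ldots,m\}.
\end{equation}
Put $d_j=\lceil\deg(g_j)/2\rceil$ and $v=\max_jd_j$. Step $n$ of the Moment-SOS hierarchy \cite{L01} bounds $f^*$ from below by
\[
\Q_n:\quad \rho_n=\inf\{\phi(f):\ \phi(1)=1,\ \M_n(\phi)\succeq0,\ \M_{n-d_j}(g_j\phi)\succeq0\ \ (1\le j\le m)\}.
\]
Here $\phi$ is a linear functional on $\R[\x]_{2n}$, and the matrices are its moment and localizing matrices. If an optimal $\phi$ has a representing measure on $\K$, then $\rho_n=f^*$ and the relaxation is \emph{exact}.

\paragraph{On rank conditions}
The flatness test of Curto and Fialkow \cite{CF} detects a measure by comparing two ranks; see \cite{CEIZ} for a recent extension in two variables. Other tests use only $\rank\M_n(\phi)$. For $\K=\R^d$ and $n\ge3$, Blekherman \cite{B} proved that rank at most $3n-3$ gives a measure for the homogenization of $\phi$. Versions on projective varieties are in \cite{BSV}. For general $\K$, Lasserre \cite[Theorems 1 and 2]{L25} proved that rank at most $n-v+1$ gives a measure on $\K$ for the moments of degree less than $2n$, and hence exactness if $\deg f<2n$. He also raised the issue of whether $3n-3$ could take the place of $n-v+1$.

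These results concern one particular relaxation, and a stronger relaxation may tolerate a larger rank. For Max-Cut, the lifting of Anjos and Wolkowicz \cite{AW} makes rank two sufficient, a result extended by Laurent \cite{Lau}. A counterexample for $\Q_n$ would therefore leave open whether the gap between $n-v+1$ and $3n-3$ can be closed by redundant constraints, higher moments or auxiliary variables. Scheiderer \cite{S18} showed that moment sets need not be projections of spectrahedra, and Bodirsky, Kummer and Thom \cite{BKT} gave further examples. In those cases every semidefinite relaxation contains false moment vectors. We ask how small the rank of a false vector is forced to be.

\paragraph{Contribution}
Let
\[
\cM_n(\K)=\{\phi:\ \phi(1)=1,\ \phi(p)\ge0\text{ for all }p\in\R[\x]_{2n}\text{ nonnegative on }\K\}.
\]
This is the closed convex hull of the evaluations $\delta_\x$, $\x\in\K$. For compact $\K$ it is the set of moment vectors of probability measures on $\K$. For $\K=\R^d$, membership is the conclusion of Blekherman's theorem.

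A \emph{semidefinite relaxation} of order $n$ of $\K$ is a closed set $\cQ$ which is an affine image of a spectrahedron, of any size, and satisfies
\[
\cM_n(\K)\ \subseteq\ \cQ\ \subseteq\ \{\phi:\phi(1)=1,\ \M_n(\phi)\succeq0\}.
\]
The feasible set of $\Q_n$ is an example. We call $\cQ$ \emph{$r$-faithful} if every $\phi\in\cQ$ with $\rank\M_n(\phi)\le r$ lies in $\cM_n(\K)$. Define
\[
r_n(\K)=\sup\{r\in\mathbb N:\ \K\text{ has an $r$-faithful semidefinite relaxation of order }n\}.
\]
This number depends on the set $\K$ and not on its description. We use two curvature conditions.
\begin{itemize}
\item[(C)] Whenever $\deg g_j\ge3$, $\x\in\K$ and $g_j(\x)=0$, the Hessian $\nabla^2g_j(\x)$ is positive or negative definite on $\nabla g_j(\x)^\perp$.
\item[(S)] At some $\x\in\K$ exactly one constraint $g_j$ vanishes. It is irreducible of degree at least $3$, its gradient at $\x$ is nonzero, and $\nabla^2g_j(\x)$ takes both signs on $\nabla g_j(\x)^\perp$.
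\end{itemize}

\begin{theorem}\label{th-intro}
Let $d,n\ge2$, and let $\K$ in \eqref{pop} be compact with nonempty interior. Then
\[
r_n(\K)\in\{n,\,2n\}.
\]
The value is $2n$ under \textup{(C)}, in particular if all constraints have degree at most two. It is $n$ under \textup{(S)}.
\end{theorem}

\begin{theorem}\label{th-free}
If $d\ge2$ and $n\ge3$, then $r_n(\R^d)=3n-1$.
\end{theorem}

\begin{remark}
Under (S), no semidefinite relaxation can raise Lasserre's bound by more than $v-1$. For quadratic constraints his bound is $n$, and it can be doubled but not raised further. For $n\ge4$, Blekherman's bound is unattainable on every set covered by Theorem~\ref{th-intro}, including the disc and the triangle. These negative statements persist for $n\ge3$ if, as in \cite{L25}, one asks only for the moments of degree less than $2n$ to be represented; see Theorem~\ref{th-obs}.
\end{remark}

\begin{remark}
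Faithfulness is a property of all feasible points, as in \cite[Theorem 1]{L25}. It implies exactness at optimal solutions of low rank. The converse fails, and the consequences for optimization are treated separately in Corollary~\ref{cor-opt} and Proposition~\ref{prop-opt}. The relaxations that we construct are large, and no practical bound on their size is claimed.
\end{remark}

\section{Notation, definitions and preliminary results}

We write $\R[\x]_n$ for the polynomials of degree at most $n$, and SOS for sum of squares. The matrix $\M_n(\phi)$ represents the form $(p,q)\mapsto\phi(pq)$ on $\R[\x]_n$. Its rank is also called the rank of $\phi$. The functional $g\phi$ is $p\mapsto\phi(gp)$.

An affine image of a spectrahedron is called a \emph{shadow}. Shadows are preserved by affine images and preimages, finite intersections, convex hulls of finite unions and passage to the dual cone \cite{HN,GN}. For basic facts on semialgebraic functions we refer to \cite{BCR}.

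\paragraph{Certificates of an arbitrary relaxation}
For a semidefinite relaxation $\cQ$ of order $n$, put
\[
\cQ^*=\{p\in\R[\x]_{2n}:\ \phi(p)\ge0\text{ for all }\phi\in\cQ\}.
\]
Since $\cQ$ is closed and convex, it contains every $\phi$ that has $\phi(1)=1$ and is nonnegative on $\cQ^*$. The next lemma is the factorization argument of \cite{GPT} and of \cite[Proposition 3.2]{S18}, where it is credited to Hanselka.

\begin{lemma}\label{lem-U}
There is a finite-dimensional space $U$ of locally bounded semialgebraic functions on $\K$, containing $\R[\x]_n|_\K$, such that every $p\in\cQ^*$ is on $\K$ a sum of squares of elements of $U$.
\end{lemma}

\begin{proof}
Write $\cQ=\pi(\{\z:A(\z)\succeq0\})$ with $\pi$ and $A$ affine. After restricting to the affine hull of the spectrahedron and removing the common kernel, the inequality is strictly feasible. By duality, each $p\in\cQ^*$ satisfies $\pi(\z)(p)=c+\langle Y,A(\z)\rangle$ for some $c\ge0$ and $Y\succeq0$. Choose a semialgebraic map $\z(\x)$ on $\K$ with $A(\z(\x))\succeq0$ and $\pi(\z(\x))=\delta_\x$. Then, in the Frobenius norm,
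\[
p(\x)=c+\|Y^{1/2}A(\z(\x))^{1/2}\|^2 .
\]
Each function squared here is bounded in absolute value by $\sqrt p$. So we may take for $U$ the locally bounded elements in the span of $\R[\x]_n|_\K$ and the entries of $A(\z(\x))^{1/2}$.
\end{proof}

For $W\subset\R^d$, let $\cQ_W$ be the set of $\phi\in\cQ$ that annihilate every $p\in\R[\x]_{2n}$ vanishing on $W$. Such a $\phi$ has rank at most $\dim\R[\x]_n|_W$. If $W$ is a union of one, two or three distinct coplanar lines, this dimension is, respectively,
\begin{equation}\label{hilb}
n+1,\qquad 2n+1,\qquad 3n.
\end{equation}

\begin{lemma}\label{lem-sep}
Let $W$ be a union of $k\le n$ coplanar lines with $Z=\K\cap W\ne\emptyset$. If $k=1$, assume that $\K$ is compact. Let $h\in\R[\x]_2$ be nonnegative on $Z$, and suppose that $h|_Z$ is not a sum of squares from $U|_Z$. Then some $\phi\in\cQ_W$ has $\phi(h)<0$. This $\phi$ is negative on a polynomial of degree at most $2k$ that is nonnegative on $\K$.
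\end{lemma}

\begin{proof}
Let $E$ be the span of the products of two elements of $U|_Z$. It contains $\R[\x]_{2n}|_Z$. In a basis of $U|_Z$, the sums of squares are the image of the positive semidefinite cone under a linear map whose kernel meets that cone only in $0$. They therefore form a closed cone in $E$.

Choose $\Lambda\in E^*$ nonnegative on this cone with $\Lambda(h)<0$. Adding a small multiple of a point evaluation and rescaling, we may assume $\Lambda(1)=1$. Put $\phi(p)=\Lambda(p|_Z)$. By Lemma~\ref{lem-U}, $\phi$ is nonnegative on $\cQ^*$, so $\phi\in\cQ_W$.

The set $W$ is the zero set of an SOS $\sigma$ of degree $2k$. Put $h_\varepsilon=h+\varepsilon(1+\|\x\|^{2k})$, with $\varepsilon>0$ so small that $\phi(h_\varepsilon)<0$. The set $\{\x\in\K:h_\varepsilon(\x)\le0\}$ is compact and misses $W$. Hence $h_\varepsilon+M\sigma\ge0$ on $\K$ for large $M$, while $\phi(\sigma)=0$.
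\end{proof}

\paragraph{Lifted moment relaxations}
Let $X=\{\z:H_1(\z)=\cdots=H_s(\z)=0\}$ be a compact real algebraic set on which $\|\z\|\le R$. For large $N$, let $\cL_N(X)$ consist of the functionals $L$ on $\R[\z]_{2N}$ such that
\[
L(1)=1,\quad \M_N(L)\succeq0,\quad \M_{N-1}((R^2-\|\z\|^2)L)\succeq0,\quad L(aH_i)=0\ \text{ if }\deg(aH_i)\le2N .
\]
This is a compact spectrahedron. We call $X$ a \emph{lift} of $\K$ if its projection to the first $d$ coordinates is $\K$. In that case the restrictions to $\R[\x]_{2n}$ of the elements of $\cL_N(X)$ form a compact semidefinite relaxation $\cQ_N(X)$. Every compact $\K$ has the lift $X_0=\{(\x,\mathbf y):y_j^2=g_j(\x)\text{ for all }j\}$.

\begin{lemma}\label{lem-null}
Given $X$ and $D$, the following holds for all large $N$. Let $L\in\cL_N(X)$, and let $\sigma$ be an SOS of degree at most $D$ with $L(\sigma)=0$. Then $L(p)=0$ for every $p\in\R[\z]_D$ that vanishes on $X\cap\{\sigma=0\}$.
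\end{lemma}

\begin{proof}
Write $\sigma=\sum q_l^2$ with at most $\dim\R[\z]_D$ terms. The real Nullstellensatz with degree bounds \cite{LPR} gives an identity
\[
p^{2k}+\tau=\sum_ia_iH_i+\sum_lb_lq_l,\qquad \tau\text{ SOS},
\]
in which all degrees are bounded in terms of $D$ and the equations of $X$, independently of the coefficients of $p$ and the $q_l$. Multiplying by an even power of $p$, we may assume that $2k$ is a power of two. Let $N$ exceed all the degrees. Since $L(q_l^2)=0$, Cauchy--Schwarz gives $L(b_lq_l)=0$. Hence $L(p^{2k})=0$, and repeated use of Cauchy--Schwarz gives $L(p)=0$.
\end{proof}

\paragraph{The variety of the kernel}
Let $V(\phi)\subset\mathbb P^d(\C)$ be the common zero set of the degree-$n$ homogenizations of the polynomials in $\ker\M_n(\phi)$. By B\'ezout's inequality, it has at most $\kappa$ irreducible components, where $\kappa$ depends only on $n$ and $d$.

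\begin{lemma}\label{lem-var}
Let $\phi$ have rank $r$. If $r\le n$, then $V(\phi)$ is finite. If $r\le2n$, its positive-dimensional part is empty or a real line. If $r\le3n-1$, that part is empty or a curve of degree at most two.
\end{lemma}

\begin{proof}
The Hilbert function of $V(\phi)$ in degree $n$ is at most $r$. It does not increase on passing to a subvariety or to a linear projection. A generic projection to $\mathbb P^2$ is dominant on any component of dimension at least two, which would give $r\ge\binom{n+2}2\ge3n$. It maps a reduced curve to a plane curve of the same degree. Plane curves of degree one, two, and at least three give the three numbers in \eqref{hilb} as lower bounds for $r$. Finally, $V(\phi)$ is stable under conjugation, so a unique line in it is real.
\end{proof}

\section{Main result}

Theorem~\ref{th-intro} is the combination of the next two theorems. The first gives the obstructions.

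\begin{theorem}\label{th-obs}
Let $d,n\ge2$, and let $\cQ$ be any semidefinite relaxation of order $n$ of $\K$.

\textup{(i)} Suppose that $\K\ne\R^d$ has nonempty interior. There are a pair $W$ of intersecting lines that meet $\K$, a quadratic $h\ge0$ on $\K\cap W$, and $\phi\in\cQ_W$ with $\phi(h)<0$. This $\phi$ has rank at most $2n+1$, and its restriction to degree four is not in $\cM_2(\K)$. Thus $r_n(\K)\le2n$.

\textup{(ii)} If $\K$ is compact and satisfies \textup{(S)}, one can take a single line for $W$. Then $\phi$ has rank at most $n+1$, and its restriction to degree two is not in $\cM_1(\K)$. Thus $r_n(\K)\le n$.
\end{theorem}

The second gives the matching constructions.

\begin{theorem}\label{th-con}
Let $\K$ be compact and nonempty, and let $n\ge1$.

\textup{(i)} $r_n(\K)\ge n$.

\textup{(ii)} If $r_n(\K)\ge n+1$, then $r_n(\K)\ge2n$.

\textup{(iii)} If \textup{(C)} holds, then $r_n(\K)\ge2n$. If all $g_j$ have degree at most two, then $\cQ_N(X)$ is $2n$-faithful for large $N$, where $X$ is the explicit lift \eqref{lift} with $O(m^2)$ additional variables.
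\end{theorem}

Part (i) is a routine variant of \cite{CF,L25}, included for completeness.

\subsection*{Brief sketch of the proofs}
Full proofs are in Appendices \ref{app-obs} and \ref{app-con}. Near a generic boundary point, $\K$ is given by one inequality $w\ge0$, and all functions in $U$ are analytic in $\x$ and some root $w^{1/k}$. An SOS identity on a line that crosses the boundary then continues analytically to the part of the line outside $\K$. We choose two lines that meet just outside $\K$, or one line that touches $\K$ from outside and enters it nearby. At the meeting or touching point, the continued identity forces a simple zero of $h$ to be a double zero.

For the constructions, Lemmas \ref{lem-null} and \ref{lem-var} reduce the problem to finding certificates of uniformly bounded degree on all lines. A gap of $\K$ along a line may be a chain of overlapping intervals, each excluded by a different constraint. Adding the bounded ratios of pairs of constraints as variables allows these intervals to be merged one at a time.

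\begin{remark}
The obstructions adapt known reasons for the failure of SOS representations on a fixed curve: real singular points \cite{S00} and nonreal intersections of components \cite{Pl}. Restriction to a line was used against the standard hierarchy in \cite{NPS,GN}. The additional step here is to find such curves over lines and line pairs in every lifted formulation.
\end{remark}

\begin{example}\label{ex}
The set $\K=\{\x\in\R^3:\ \|\x\|^2\le1,\ x_3\ge x_1x_2+x_1^3\}$ satisfies (S) at the origin. So $r_n(\K)=n$ for $n\ge2$, while Lasserre's bound is $n-1$. If the term $x_1^3$ is deleted, the constraints are quadratic and $r_n(\K)=2n$.
\end{example}

We turn to optimization. By Theorem~\ref{th-con}, every compact set with quadratic constraints has a relaxation in which an optimal solution of rank at most $2n$ certifies exactness, for every objective of degree at most $2n$. For $n=1$ this is a rank-two test for nonconvex quadratic programs. In the other direction, Theorem~\ref{th-obs} gives the following at once.

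\begin{cor}\label{cor-opt}
Let $\K,d,n$ be as in Theorem~\ref{th-intro}, and let $\cQ$ be any semidefinite relaxation of order $n$. There are a quadratic $h$ and a pair of lines $W$ meeting $\K$ such that
\[
\inf_{\phi\in\cQ_W}\phi(h)<\min_{\K\cap W}h ,
\]
although every point of $\cQ_W$ has rank at most $2n+1$. Under \textup{(S)} the same holds with one line and rank at most $n+1$.
\end{cor}

For instance, let $\cQ$ be the feasible set of $\Q_n$ in Example~\ref{ex}. Then $\cQ_W$ is the feasible set of $\Q_n$ after adding the constraint $-\mathrm{dist}(\x,W)^2\ge0$. Since $n+1\le3n-3$, the bound in \cite[Theorem 2(i)]{L25} cannot be replaced by $3n-3$ for any $n\ge2$.

In Corollary~\ref{cor-opt} the equations are appended after $\cQ$ has been chosen. Some proviso of this kind is needed, because a relaxation can be shaped so that its false points of low rank are never optimal unless the optimal value is correct.

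\begin{prop}\label{prop-opt}
Suppose that $\K$ has nonempty interior, that some $g_j$ is $R^2-\|\x\|^2$, and that $n\ge v$. There is a compact semidefinite relaxation $\cQ$ with the following property. If $f\in\R[\x]_{2n}$, and $\psi$ minimizes $\psi(f)$ on $\cQ$ with $\M_n(\psi)$ singular, then $\psi(f)=\rho_n=f^*$.
\end{prop}

\begin{proof}
The feasible set $\mathcal S$ of $\Q_n$ is compact. It is strictly feasible, as the uniform measure on $\K$ shows. For large $N$, put $\mathcal T=\cQ_N(X_0)\subseteq\mathcal S$ and
\[
\cQ=\{\psi=(1-\theta)\phi+\theta\phi':\ \phi\in\mathcal T,\ \phi'\in\mathcal S,\ 0\le\theta\le1,\ \M_n(\psi)\succeq\theta^2I\}.
\]
The pairs $(\psi,\theta)$ form the intersection of $\mathrm{conv}((\mathcal T\times\{0\})\cup(\mathcal S\times\{1\}))$ with a spectrahedron. So $\cQ$ is a compact shadow between $\mathcal T$ and $\mathcal S$.

A singular minimizer $\psi$ has $\theta=0$, so it is the restriction of some $L\in\cL_N(X_0)$. If $\psi(f)>\rho_n$, choose $\phi'\in\mathcal S$ and $\theta\in(0,1]$ with $\phi'(f)<\psi(f)$ and $\M_n(\phi')\succeq\theta I$. Then $(1-\theta)\psi+\theta\phi'$ is a better point of $\cQ$, a contradiction. Hence $\psi(f)=\rho_n$.

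By dual attainment, $f-\rho_n=\sigma_0+\sum\sigma_jg_j$, with the $\sigma_j$ SOS and all terms of degree at most $2n$. The SOS $\sigma=\sigma_0+\sum\sigma_jy_j^2$ has $L(\sigma)=0$. Since $L(1)\neq0$, Lemma~\ref{lem-null} shows that $\sigma$ has a zero on $X_0$. Thus $f^*=\rho_n$.
\end{proof}

This test succeeds only when $\Q_n$ is already exact, and it does not assert that $\psi$ has a representing measure.

\section{The unconstrained case}

Without a boundary, the first obstruction comes from three concurrent lines, a standard example of a curve on which nonnegative polynomials need not be SOS (compare \cite{S00,Pl}).

\begin{proof}[Proof of Theorem~\ref{th-free}]
Let $\cQ$ be a semidefinite relaxation of $\R^d$, and take $U$ from Lemma~\ref{lem-U}. All functions in $U$ are analytic on some common open ball, which we center at the origin by a translation. Let $W$ consist of the lines spanned by the coordinate vectors $\be_1,\be_2$ and by $\be_1+\be_2$. The polynomial $h=x_1x_2$ is nonnegative on $W$.

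Suppose that $h=\sum b_i^2$ on $W$ with $b_i\in U$. Each $b_i$ vanishes on the first two lines, so $b_i(t\be_1+t\be_2)=O(t^2)$. This gives $t^2=O(t^4)$, which is false. By Lemma~\ref{lem-sep} and \eqref{hilb}, $\cQ\setminus\cM_n(\R^d)$ contains a point of rank at most $3n$. Hence $r_n(\R^d)\le3n-1$.

For the reverse inequality, let $X$ be the unit sphere of $\R^{d+1}$, and write $\tilde f$ for the degree-$2n$ homogenization of $f$. For large $N$, let $\cQ$ consist of the functionals
\[
\phi(f)=c\,L(\tilde f),\qquad c\ge0,\quad L\in\cL_N(X),\quad\phi(1)=1.
\]
This is a shadow containing all evaluations. It is closed, because $\cL_N(X)$ is compact and $L(\|\z\|^{2n})=1$ on it.

Let $\phi\in\cQ$ have rank at most $3n-1$, and let $f\in\R[\x]_{2n}$ be nonnegative. By Lemma~\ref{lem-var}, the real points of $V(\phi)$ form a disjoint union $C\cup F$ with $|F|\le\kappa$, where $C$ is empty, a line, a smooth conic, or two real lines. (Two conjugate nonreal lines contribute at most one real point.)

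On $C$, the form $\tilde f$ agrees with a sum $\tau$ of two squares of forms of degree $n$. For a line or a smooth conic, parametrize and use the corresponding fact for binary forms. For two lines, write the two restrictions as $|A_1|^2$ and $|A_2|^2$, with complex binary forms $A_i$. If the lines meet, multiply $A_2$ by a constant of modulus one so that the forms agree at the intersection. They then extend to a single form.

Represent each point of $F$ by a unit vector $\ba$. Since $C$ is cut out by quadrics, there is a form $e_\ba$ of degree $2|F|$ that equals $1$ at $\pm\ba$ and vanishes on the rest of $C\cup F$. On the part of $X$ over $C\cup F$,
\[
\tilde f=\Big(1-\sum_{\ba\in F}e_\ba\Big)^2\tau+\sum_{\ba\in F}\tilde f(\ba)\,e_\ba^2 .
\]
Apply Lemma~\ref{lem-null}, with $\sigma$ the sum of the squares of a homogenized basis of $\ker\M_n(\phi)$. It gives $L(\tilde f)\ge0$, for an $N$ independent of $\phi$ and $f$. So $\phi\in\cM_n(\R^d)$.
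\end{proof}

\section{Conclusion}

In dimension $d\ge2$, the best rank bound that a semidefinite relaxation can offer for the moment problem is $3n-1$ without constraints ($n\ge3$). On a compact set with interior it is $n$ or $2n$ ($n\ge2$). So a loss relative to Blekherman's bound cannot be avoided by changing the relaxation once $n\ge4$. Conditions (C) and (S) do not cover every set. For the remaining ones, such as planar sets with inflection points, the dichotomy holds but we have not determined which value occurs. We also do not know whether, for quadratic constraints and fixed $n$, the bound $2n$ is attained by a relaxation of size polynomial in $d$ and $m$.

\appendix

\section{Proof of Theorem \ref{th-obs}}\label{app-obs}

Write $\x=(\x',x_d)$. A \emph{boundary chart} is an open set $O$ meeting $\partial\K$ in which, after an affine change of coordinates, $\K$ is given by
\[
w(\x):=x_d-\psi(\x')\ge0 ,
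\]
with $\psi$ analytic and semialgebraic. We need Puiseux's theorem with parameters (see \cite{Paw}) and include a proof.

\begin{lemma}\label{lem-pui}
Let $O$ be a boundary chart, and let $U$ be a finite-dimensional space of locally bounded semialgebraic functions on $\K$. There are $\p\in O\cap\partial\K$, an integer $k\ge1$, an open ball $B\subset\C^d$ centered at $\p$, and an open disc $\mathbb D\subset\C$ centered at $0$, with the following properties. The real points of $B$ lie in $O$, the function $w$ is holomorphic on $B$, and all $k$-th roots of its values lie in $\mathbb D$. For every $b\in U$ there is a holomorphic $\hat b$ on $B\times\mathbb D$, real at real points, such that
\[
b(\x)=\hat b\big(\x,w(\x)^{1/k}\big)\qquad\text{for real $\x\in B$ with }w(\x)>0 .
\]
\end{lemma}

\begin{proof}
Use $(\x',w)$ as coordinates. Each element $b$ of a basis of $U$ satisfies $P_b(\x',w,b)=0$ for some nonzero squarefree polynomial $P_b$. Choose a nonzero polynomial $G(\x',w)$ that vanishes at all discontinuities of these functions, and is divisible by the leading coefficient and the discriminant of each $P_b$ in its last variable. Write $G=w^lG_1$ with $G_1(\x',0)\not\equiv0$, and choose $\p$ with $G_1(\p',0)\ne0$.

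In a small complex polydisc about $(\p',0)$, the polynomial $G$ has no zeros outside $\{w=0\}$. The roots of $P_b$ form a finite unramified covering of the complement of $\{w=0\}$, whose fundamental group is $\mathbb Z$. After substituting $w=u^k$ for a suitable common $k$, they become single-valued holomorphic functions for $u\ne0$. By continuity, $b$ agrees with one of them, say $\hat b$, on the connected set where $\x'$ is real and $u>0$.

The leading coefficient of $P_b$ is a power of $w$ times a unit, so $\hat b$ has at most a pole along $u=0$. Since $b$ is locally bounded, the Laurent coefficients of negative index vanish for real $\x'$, hence identically. The other coefficients are real for real $\x'$. Finally, take $B$ small enough and extend to $U$ by linearity.
\end{proof}

\begin{lemma}\label{lem-cont}
In this setting, let $\ell(t)$ parametrize a real line, and let $\Delta$ be the disc $\{t\in\C:\ell(t)\in B\}$. Suppose that $\omega=w\circ\ell$ has a simple real zero $a\in\Delta$. Let $F$ be holomorphic on $B\times\mathbb D$, with $F(\ell(t),\omega(t)^{1/k})=0$ for all real $t\in\Delta$ such that $\omega(t)>0$. Then $F(\ell(t),u)=0$ whenever $t\in\Delta$ and $u^k=\omega(t)$.
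\end{lemma}

\begin{proof}
Let $\omega^{-1}$ be the local inverse with $\omega^{-1}(0)=a$. The function $F(\ell(\omega^{-1}(u^k)),u)$ vanishes for small $u>0$, hence for all small complex $u$. This proves the claim for $t$ near $a$. The elementary symmetric functions of the $k$ values $F(\ell(t),u)$, $u^k=\omega(t)$, are holomorphic on $\Delta$. They vanish near $a$, and therefore on all of $\Delta$.
\end{proof}

Take $U$ from Lemma~\ref{lem-U}. By Lemma~\ref{lem-sep} and \eqref{hilb}, it suffices in each part to find $W$ and a quadratic $h\ge0$ on $\K\cap W$ that is not a sum of squares from $U$ there.

\begin{proof}[Proof of part \textup{(i)}]
The boundary of $\K$ lies in a reduced algebraic hypersurface. The singular points of this hypersurface have codimension at least two and do not disconnect $\R^d$. Both $\K$ and its complement have interior points. So at some smooth point one side of the hypersurface lies in $\K$ and the other lies outside. This gives a boundary chart, to which we apply Lemma~\ref{lem-pui}.

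Choose linearly independent vectors $\be_1,\be_2$ transversal to $\partial\K$ at $\p$. Choose a real point $\ba$ with $w(\ba)<0$, so close to $\p$ that both lines $\ell_i(t)=\ba+t\be_i$ cross $\partial\K$ transversally in $B$. Let $W$ be their union. Let $\xi$ be an affine function with $\xi(\ell_1(t))=t$ and $\xi(\ell_2(t))=0$. Choose $\delta>0$ such that $\ell_1([-\delta,0])$ misses $\K$. Then $h=\xi(\xi+\delta)$ is nonnegative on $\K\cap W$.

Suppose that $h=\sum b_i^2$ on $\K\cap W$ with $b_i\in U$. Every $b_i$ vanishes on $\K\cap\ell_2$. By Lemma~\ref{lem-cont},
\begin{equation}\label{van}
\hat b_i(\ba,u)=0\qquad\text{whenever }u^k=w(\ba).
\end{equation}
Since $w(\ba)\ne0$, the function $w(\ell_1(t))$ has a holomorphic $k$-th root $u(t)$ near $t=0$. Lemma~\ref{lem-cont}, applied on $\ell_1$ to $\sum\hat b_i^{\,2}-h$, gives
\[
t(t+\delta)=\sum_i\hat b_i(\ell_1(t),u(t))^2 .
\]
By \eqref{van} the right side is $O(t^2)$, a contradiction.
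\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Let $g$ be the constraint in (S). It has a smooth real zero, so it is also irreducible over $\C$. At the saddle point, consider the three-dimensional affine space spanned by the gradient and two tangent vectors on which the Hessian has opposite signs. By Bertini's theorem, there are real affine three-spaces arbitrarily close to it on which $g$ is irreducible of the same degree. A smooth saddle point persists on them. Restricting $\K$ and $U$ to such a space, we may assume that $d=3$ and that there is a boundary chart with $\det D^2\psi<0$.

We claim that at some point of the chart there is a vector $\be$ with
\begin{equation}\label{flex}
D^2\psi(\be,\be)=0,\qquad D^3\psi(\be,\be,\be)\ne0 .
\end{equation}
The argument is classical. If the claim fails, let $\gamma$ be an integral curve of one of the two fields of null directions of $D^2\psi$. Differentiating $D^2\psi(\gamma',\gamma')=0$ gives $D^2\psi(\gamma',\gamma'')=0$, so $\gamma''$ is parallel to $\gamma'$. Thus $\gamma$ is a segment on which $\psi$ is affine, and the surface is doubly ruled. Three nearby lines of one ruling impose at most nine conditions on the ten coefficients of a quadratic polynomial, so they lie on a quadric. Each nearby line of the other ruling meets this quadric in three points and is contained in it. The quadric therefore contains an open piece of the surface, and $g$ divides its equation. This contradicts $\deg g\ge3$.

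The null directions vary continuously, so \eqref{flex} has a solution at every point of a smaller chart. Apply Lemma~\ref{lem-pui} there, and let $\be_0$ solve \eqref{flex} at $\p'$. On the tangent line $\ell_\be(t)=\p+t(\be,D\psi(\p')\be)$ we have
\[
w(\ell_\be(t))=-t^2\theta(\be,t),\qquad
\theta(\be,t)=\tfrac12D^2\psi(\be,\be)+\tfrac t6D^3\psi(\be,\be,\be)+O(t^2).
\]
Choose $\be$ close to $\be_0$ with $D^2\psi(\be,\be)>0$, and put $\ell=\ell_\be$, $\omega=w\circ\ell$. By the implicit function theorem, $\theta(\be,\cdot)$ has a small simple real zero $a\neq0$, so Lemma~\ref{lem-cont} applies to $\ell$. Also, $\omega<0$ on some interval $(-\delta,0)$. Let $W$ be this line, and let $h$ be a quadratic with $h(\ell(t))=t(t+\delta)$. Then $h\ge0$ on $\K\cap W$.

Suppose that $h=\sum b_i^2$ on $\K\cap W$ with $b_i\in U$, and put $F=\sum\hat b_i^{\,2}$. By Lemma~\ref{lem-cont},
\begin{equation}\label{cont}
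t(t+\delta)=F(\ell(t),u)\qquad\text{whenever }t\in\Delta,\ u^k=\omega(t).
\end{equation}
At $t=u=0$ this shows that the real numbers $\hat b_i(\p,0)$ all vanish. Hence $F(\ell(t),0)=O(t^2)$. Averaging \eqref{cont} over the $k$ roots $u$ leaves only the powers of $u^k$ in the Taylor series of $F$. Therefore
\[
t(t+\delta)=F(\ell(t),0)+O(\omega(t))=O(t^2),
\]
a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th-con}}\label{app-con}

Let $X$ be a lift of $\K$, and let $N$ be large. Let $\phi$ be the restriction of $L\in\cL_N(X)$, and suppose that it has rank at most $2n$. Let $\sigma$ be the sum of the squares of a basis of $\ker\M_n(\phi)$, so that $L(\sigma)=0$. By Lemma~\ref{lem-var},
\[
\K\cap\{\sigma=0\}\subseteq\ell\cup F,\qquad F\subset\K\setminus\ell,\quad |F|\le\kappa,
\]
where $\ell$ is a line or is empty. For $\ba\in F$, choose $e_\ba\in\R[\x]_\kappa$ equal to $1$ at $\ba$ and to $0$ on the rest of $\ell\cup F$. Put $e=1-\sum e_\ba$. Every polynomial $f$ equals $e^2f+\sum f(\ba)e_\ba^2$ on $\ell\cup F$. So Lemma~\ref{lem-null} gives
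\begin{equation}\label{split}
\phi=\phi'+\sum_{\ba\in F}L(e_\ba^2)\,\delta_\ba,\qquad\text{where }\phi'(f)=L(e^2f).
\end{equation}
It also shows that $\phi'$ annihilates every $f\in\R[\x]_{2n}$ vanishing on $\ell$. To prove $\phi\in\cM_n(\K)$, it suffices to show that $\phi'(f)\ge0$ whenever $f\in\R[\x]_{2n}$ is nonnegative on $\K$.

\begin{proof}[Proof of part \textup{(i)}]
Take $X=X_0$. If the rank is at most $n$, we may take $\ell$ empty, and then $\phi'=0$.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Let $\cQ$ be $(n+1)$-faithful, and take $U$ from Lemma~\ref{lem-U}. Let $\mathcal C$ consist of the polynomials in $\R[\x]_{2n+2\kappa}$ that are, on $\K$, sums of squares from the span of $U\cdot\R[\x]_\kappa$. The Gram matrix description shows that $\mathcal C$ is a shadow, so its dual cone is a closed shadow. Hence the restrictions of those $L\in\cL_N(X_0)$ that are nonnegative on $\mathcal C$ form a compact semidefinite relaxation $\cQ'$.

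Let $\phi\in\cQ'$ have rank at most $2n$, and use \eqref{split}. If $\phi'(1)=L(e^2)=0$, then $\phi'=0$ by Cauchy--Schwarz. Otherwise $\phi'/\phi'(1)\in\cQ$, because $e^2\cQ^*\subseteq\mathcal C$. This functional annihilates the polynomials vanishing on $\ell$, so its rank is at most $n+1$. It therefore lies in $\cM_n(\K)$. Thus $\cQ'$ is $2n$-faithful.
\end{proof}

\begin{proof}[Proof of part \textup{(iii)}]
\textbf{Localization.} Suppose that $\K$ is a finite union of sets that have compact $2n$-faithful relaxations. The convex hull of these relaxations is a $2n$-faithful relaxation of $\K$, since the rank of a sum of positive semidefinite matrices is at least that of each term.

We now localize in the manner of Helton and Nie \cite{HN}. Near $\p\in\K$, discard the constraints that are positive at $\p$. Replace each remaining $g_j$ of degree at least three by $g_j\pm Cg_j^2$. This preserves its sign near $\p$ and adds $\pm2C\nabla g_j\nabla g_j^T$ to its Hessian at $\p$. By (C), the new Hessian is definite for the appropriate sign and large $C$.

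By compactness, it suffices to treat a set $\K=\{g_0,\ldots,g_m\ge0\}$, where $g_0=R^2-\|\x-\p\|^2$ and each $g_j$ either has degree at most two or has definite Hessian throughout $\|\x-\p\|\le2R$. If all the original constraints have degree at most two, one large ball is enough.

\medskip\noindent
\textbf{The lift.} Define $X$ by the following equations, for $0\le j\le m$ and $0\le i<j$:
\begin{equation}\label{lift}
\begin{gathered}
y_j^2=g_j(\x),\qquad \beta_{ij}^2=\beta_{ij},\qquad s_{ij}^2+\bar s_{ij}^{\,2}=1,\\
\beta_{ij}\,(g_j-s_{ij}g_i)=0,\qquad(1-\beta_{ij})(g_i-s_{ij}g_j)=0 .
\end{gathered}
\end{equation}
Here $y_j,\beta_{ij},s_{ij},\bar s_{ij}$ are new real variables. The set $X$ is compact. It projects onto $\K$, because the smaller of two nonnegative numbers is the larger one times a factor in $[0,1]$.

Fix a line $\ell(t)$, parametrized by arclength, and $f\in\R[\x]_{2n}$ nonnegative on $\K$. Below, ``bounded'' means bounded independently of $\ell$ and $f$. Call a polynomial in $t$ \emph{certified} if it agrees, on the part of $X$ over $\ell$, with an SOS of bounded degree. Sums of certified polynomials are certified, and so are products of a bounded number of them.

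We shall show that $f\circ\ell$ is certified, say by $\tau$. Then $e^2(f-\tau)$ vanishes on the part of $X$ over $\ell\cup F$. Lemma~\ref{lem-null} gives $\phi'(f)=L(e^2\tau)\ge0$, with $N$ independent of $\phi$ and $f$, as required.

Put $q_j=g_j\circ\ell$ and
\[
S=\{t:\ell(t)\in\K\},\qquad J=\{t:q_0(t)\ge0\},\qquad J'=\{t:\|\ell(t)-\p\|\le2R\}.
\]
If $S$ is finite, each of its points is a zero of some nonzero $q_j$. Its size is then bounded, and interpolating $\sqrt{f\circ\ell}$ on $S$ gives a certificate. So assume that $S$ is infinite.

For an open interval $I=(a,b)\neq\R$, define
\[
h_I=(t-a)(t-b)\ \text{ if $I$ is bounded},\qquad h_{(-\infty,b)}=t-b,\qquad h_{(a,\infty)}=a-t .
\]
We use the following theorem of Kuhlmann, Marshall and Schwartz \cite[Theorem 4.1]{KMS}. If $T\subset\R$ is nonempty, closed and semialgebraic, then every polynomial $p\ge0$ on $T$ is a sum of terms of degree at most $\deg p$, each of which is an SOS times a product of polynomials $h_I$, with $I$ a component of $\R\setminus T$. So it suffices to certify $h_I$ for each component $I$ of $\R\setminus S$.

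Note also that
\begin{equation}\label{ends}
(b-a)(t-a)=(t-a)^2+(t-a)(b-t),
\end{equation}
with a symmetric identity for $b-t$. Since $q_0$ is certified, the cited theorem with $T=J$ shows that every polynomial of bounded degree that is nonnegative on $J$ is certified.

\medskip\noindent
\textbf{Step 1: reduction to quadratics.} We claim that each $q_j$ is a multiple of a certified polynomial $\pi_j$ of degree at most two that has the same sign as $q_j$ on $J$. If $\deg g_j\le2$, take $\pi_j=q_j$.

Otherwise, $q=q_j$ satisfies $|q''|\ge c>0$ on $J'$, with $c$ independent of $\ell$. So it has at most two zeros in $J'$, counted with multiplicity. Write $q=\pi\eta$, where $\pi=\pm\prod_a(t-a)$ runs over these zeros and $\eta>0$ on $J'$. If $\pi\ge0$ on $J$, we are done. If not, $\pi$ has a zero in $J$, because $S\ne\emptyset$.

Up to sign, $\eta$ and $\eta'$ are divided differences of $q$, so both are bounded on $J'$. If $\deg\pi=2$, the mean value theorem for divided differences gives $\eta\ge c/2$ on $J'$. If $\deg\pi=1$, it gives $|\eta'|\ge c/2$ on $J'$. In that case $\eta\ge cR/2$ on $J$, since $\eta>0$ on $J'\supseteq J+[-R,R]$. Thus there are constants $0<c_0\le C$, independent of $\ell$, such that
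\[
\eta\ge c_0\ \text{ on $J$ and at the zeros of $\pi$},\qquad \eta,\ |\eta'|,\ |\pi|\le C\ \text{ on }J'.
\]
For an integer $\nu$, put
\[
E=(1-\eta/C)^\nu\prod_a\big(1-\eta/\eta(a)\big).
\]
Then $E=1-P\eta=\pi E_1$ for polynomials $P,E_1$, and $|E_1|\le(1-c_0/C)^\nu(C/c_0)^2$ on $J$. Let $\varepsilon=1/(2C^2)$, and fix $\nu$ so that this bound is at most $\varepsilon c_0$. On $J$ we then have $|E|\le1/2$, whence $P\ge1/(2C)\ge\varepsilon\pi$. We also have $E_1+\varepsilon\eta\ge0$ on $J$. The identity
\[
\pi=(P-\varepsilon\pi)\,q+(E_1+\varepsilon\eta)\,\pi^2
\]
now shows that $\pi$ is certified. (This is a uniform version of a division argument in \cite{KMS}.)

It follows that $h_I$ is certified for each component $I$ of $\{\pi_j<0\}$. Indeed, $\pi_j\ge0$ on an infinite set. So either $h_I$ is a positive multiple of $\pi_j$, or $\pi_j$ is concave with two distinct zeros and \eqref{ends} applies.

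\medskip\noindent
\textbf{Step 2: merging two intervals.} Let $I=(a,b)$ and $I'=(a',b')$ be disjoint from $S$, with $-\infty\le a<a'<b<b'\le\infty$. Suppose that $h_I$ and $h_{I'}$ are certified, and that for some indices $i,j$
\begin{equation}\label{cross}
q_i(b)=0\ne q_j(b),\qquad q_j(a')=0\ne q_i(a').
\end{equation}
We claim that $h=h_{I\cup I'}$ is certified. Put $\mu(t)=b'-t$, or $\mu=1$ if $b'=\infty$. With the positive numbers $\alpha=(b-a')/\mu(a')$ and $\gamma=\mu(b)/\mu(a')$, we have $b-t=\alpha\mu-\gamma(t-a')$, as one checks at $t=a'$ and $t=b$. Therefore
\[
(t-b)^2\,h=h_I\,(\alpha\mu^2+\gamma h_{I'}).
\]
So $(t-b)^2h$ is certified, say by $\tau_1$. By symmetry $(t-a')^2h$ is certified, say by $\tau_2$.

By \eqref{cross}, the polynomial $q_j(t)-s\,q_i(t)$ in the variables $(t,s)$ is a nonzero constant at $t=b$. Hence there is a polynomial $\iota_1(t,s)$ of bounded degree with $(t-b)\iota_1=1$ wherever $q_j=sq_i$. In the same way, $(t-a')\iota_2=1$ wherever $q_i=sq_j$. Let $s$ be the variable of \eqref{lift} for the pair $\{i,j\}$. Let $\beta=\beta_{ij}$ if $i<j$, and $\beta=1-\beta_{ji}$ otherwise. On the part of $X$ over $\ell$,
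\[
h=\beta^2\iota_1^2\,\tau_1+(1-\beta)^2\iota_2^2\,\tau_2 ,
\]
which proves the claim.

\medskip\noindent
\textbf{Step 3: chains of intervals.} Call an open interval $I$ \emph{admissible of type $j$} if $h_I$ is certified, $q_j<0$ on $I\cap J$, and the finite endpoints of $I$ lie in $J$ and are zeros of $q_j$. Such an interval misses $S$. The two components of $\R\setminus J$ are admissible of type $0$.

Let $I$ be a component of $\{\pi_j<0\}$ that meets $J$. It is admissible of type $j$ unless it has a finite endpoint outside $J$. This can happen on only one side, because $S\neq\emptyset$. In that case, merge $I$ with the component of $\R\setminus J$ on that side. Condition \eqref{cross} holds for the indices $0$ and $j$, and the union is admissible of type $j$.

Thus $\R\setminus S$ is a union of at most $2m+2$ admissible intervals. Take a minimal subcover. Its members in a given component of $\R\setminus S$ can be listed as $I_l=(a_l,b_l)$, with $a_l<a_{l+1}<b_l<b_{l+1}$. Then $b_l\in I_{l+1}\cap J$ and $a_{l+1}\in I_l\cap J$. So \eqref{cross} holds for the intervals $(a_1,b_l)$ and $I_{l+1}$, with $i$ and $j$ the types of $I_l$ and $I_{l+1}$. At most $2m+1$ applications of Step 2 certify the polynomial $h_I$ of the whole component. Hence $f\circ\ell$ is certified.
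\end{proof}

\end{document}
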